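# Hereditary Properties Expressible by Aggregate-Combine-Readout GNNs Are Trivial, Almost Split, or Almost Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga (2025) separated aggregate-combine-readout graph neural networks from the logic $C^2$ by showing that these networks recognise linear orders. Being a linear order is hereditary: it survives the deletion of nodes. We ask which other hereditary properties such networks express.

Over undirected graphs we prove a trichotomy. An expressible hereditary property either holds in all graphs, or contains all split graphs and stays within $O(n)$ edge edits of them, or stays within $O(n\log n)$ edits of threshold graphs, the undirected counterparts of linear orders. Both bounds are optimal. The result holds for any number of layers and for arbitrary aggregation, combination, and readout functions. With bounds $O(n^{2-\varepsilon})$, it extends to infinitary $C^2$.

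## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the Weisfeiler–Leman (WL) algorithm (Morris et al. 2019; Xu et al. 2019). A finer question is which properties one fixed GNN expresses on all graphs. Barceló et al. (2020) proved that aggregate-combine-readout GNNs (ACR-GNNs) express all of the two-variable counting logic $C^2$, and asked whether they express any other first-order (FO) property.

Hauke and Wałęga (2025) found one: a three-layer ACR-GNN recognises strict linear orders. Funk and Kojelis (2026) showed that sum aggregation and readout suffice for this example, and that no example exists over graphs of bounded degree.

**The Question.** Linear orders are defined by forbidding three induced patterns: a non-adjacent pair, a directed 2-cycle, and a directed triangle. An ACR-GNN cannot detect directed triangles, yet it can verify that all three patterns are absent. Properties defined by forbidden induced patterns are called *hereditary*, and they include all universal FO properties. We ask:

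> Which hereditary properties can ACR-GNNs express?

Over undirected graphs there are two classical dense examples, threshold graphs and split graphs. Both can be recognised from the degree sequence (Chvátal and Hammer 1977; Hammer and Simeone 1981). Deeper networks see much more than degrees, so one might expect many further examples.

Earlier work covers neighbouring cases. Arvind et al. (2020) determine the single subgraphs whose presence WL detects. Wałęga and Cuenca Grau (2026) characterise GNN classifiers preserved under embeddings when there is no readout. The closest result is the proof of Rao's conjecture by Chudnovsky and Seymour (2014b). It concerns hereditary properties determined by the degree sequence, that is, by one round of WL.

**Contributions.** We show that, up to a near-linear number of edges, further rounds produce no new examples. Every hereditary property $\mathcal P$ of undirected graphs expressible by an ACR-GNN satisfies exactly one of the following (Theorem 11):

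- (a) $\mathcal P$ contains all graphs.
- (b) $\mathcal P$ contains all split graphs, and each $n$-node graph in $\mathcal P$ is within $O(n)$ edits of a split graph.
- (c) Each $n$-node graph in $\mathcal P$ is within $O(n\log n)$ edits of a threshold graph.

Section 3 finds patterns that such a property must exclude. Case (b) then follows from known structure theorems. Case (c) needs a new balanced-cut theorem for 0/1 matrices (Section 4). Section 5 gives a short analogue for tournaments.

Section 6 proves the trichotomy and shows that the logarithm is necessary, even for a universal FO property expressible with three layers. It also shows that Rao's conjecture fails for two rounds of WL. Section 7 draws consequences for $C^2$ and its infinitary extension.

## 2 Preliminaries

This section fixes the notation and states the results from graph theory that we use.

**Graphs.** Graphs are finite, simple, and non-empty. They are undirected and unlabelled unless stated otherwise; labels come from a fixed finite set. A *property* is an isomorphism-closed class of graphs. It is *hereditary* if it is closed under induced subgraphs, and *proper* if it omits some graph. An *edit* adds or deletes one edge. Constants in $O(\cdot)$ may depend on the property.

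A graph is *split* if its nodes can be partitioned into a clique $K$ and an independent set $I$. Equivalently, it has no induced $2K_2$, $C_4$, or $C_5$ (Földes and Hammer 1977). A split graph is *threshold* if the neighbourhoods of the nodes of $I$ are linearly ordered by inclusion.

Threshold graphs are exactly the graphs built by repeatedly adding an isolated or a dominating node. They are also exactly the graphs with no *alternating 4-cycle*, that is, no distinct nodes $a,b,c,d$ with edges $ab,cd$ and non-edges $bc,da$ (Chvátal and Hammer 1977).

A graph is *$d$-degenerate* if each of its subgraphs has a node of degree at most $d$. An $n$-node graph of this kind has at most $dn$ edges and is $(d+1)$-colourable. A graph with no $K_{s,s}$ subgraph has $O(n^{2-1/s})$ edges (Kővári, Sós, and Turán 1954).

**Fact 1** (Chudnovsky and Seymour 2014a). *For every $t$ there is $k$ such that every graph with no induced $K_{t,t}$ and no induced $2K_t$ has a partition $(K,I)$ in which $K$ contains no independent set of size $k$ and $I$ contains no clique of size $k$.*

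**Fact 2** (Kierstead and Penrice 1994). *For every tree $T$ and every $s$ there is $d$ such that every graph with no induced $T$ and no $K_{s,s}$ subgraph is $d$-degenerate.*

**Matrices.** Matrices have entries 0 and 1 and are taken up to permutations of rows and of columns. Rows and columns are both called *lines*. We identify a matrix with a bipartite graph whose two sides carry different labels. The *complement* $\overline M$ exchanges zeros and ones.

A *chain matrix* is one whose rows, viewed as sets of columns, are linearly ordered by inclusion. An *$s$-block of ones* is an all-one $s\times s$ submatrix, and similarly for zeros. The *$t$-switch* is
$$\begin{pmatrix}\mathbf 1&\mathbf 0\\ \mathbf 0&\mathbf 1\end{pmatrix},$$
where the four blocks are constant and of size $t\times t$.

A *frame* $f$ assigns to each of the two sides a label and a type, which is clique or independent set. It turns a matrix $M$ into a graph $f(M)$ in which the edges between the sides are given by $M$. We write $\mathsf{sp}(M)$ for the unlabelled split graph whose clique consists of the rows and whose independent set consists of the columns.

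**GNN and Logical Node Classifiers.** We use the ACR-GNNs of Hauke and Wałęga (2025). Each layer replaces the vector $\lambda(v)$ of a node by
$$\mathsf{comb}\Big(\lambda(v),\ \mathsf{agg}\big(\{\!\{\lambda(w)\}\!\}_{w\in N(v)}\big),\ \mathsf{read}\big(\{\!\{\lambda(w)\}\!\}_{w\in V}\big)\Big).$$
The three functions are arbitrary, and a final function maps vectors to truth values. Over directed graphs, in- and out-neighbours are aggregated separately.

The logic $\mathsf{inf}\text{-}C^2$ extends $C^2$ with infinite conjunctions and disjunctions. A GNN or a formula *expresses* $\mathcal P$ if it accepts a node of $G$ exactly when $G\in\mathcal P$.

**WL Equivalence.** Let $\chi^0(v)$ be the label of $v$, and let
$$\chi^{i+1}(v)=\big(\chi^i(v),\{\!\{\chi^i(w)\}\!\}_{w\in N(v)}\big).$$
We write $G\equiv_L H$ if the two graphs have the same multiset of colours $\chi^L$, and $G\equiv_\infty H$ if this holds for all $L$. Throughout, $L\ge1$. The next lemma is standard.

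**Lemma 3.**

1. *A property expressible with $L$ layers is closed under $\equiv_L$. For finite $L$, a property closed under $\equiv_L$ is expressible with $L+1$ layers.*
2. *A property expressible in $\mathsf{inf}\text{-}C^2$ is closed under $\equiv_\infty$.*
3. *Complementing graphs, complementing matrices, and applying a frame all preserve $\equiv_L$.*

*Proof.* By induction, the vector of $v$ after layer $i$ is determined by $\chi^i(v)$ and the multiset of colours $\chi^{i-1}$. Conversely, $L$ layers can encode $\chi^L(v)$ as an integer, and one more readout sees the multiset of these integers. This gives Item 1. Item 2 is the correspondence between WL and two-variable counting logic (Cai, Fürer, and Immerman 1992; Hella 1996). For Item 3, induction shows that the $i$th colour of a node in the transformed graph is determined by its $i$th colour in the original graph and the original multisets of earlier colours. ∎

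## 3 Patterns That Generate Everything

In this section, we show that certain simple graphs are WL-equivalent to graphs containing any prescribed pattern. A hereditary property that is closed under WL equivalence and forbids some pattern must therefore forbid them too.

**Lemma 4.**

1. *Every graph with $t$ nodes is an induced subgraph of a graph that is $\equiv_\infty$-equivalent to $K_{t,t}$.*
2. *Every $t\times t$ matrix is a submatrix of a matrix that is $\equiv_\infty$-equivalent to the $t$-switch.*
3. *For finite $L$, every labelled graph $F$ is an induced subgraph of a graph $H$ with $H\equiv_L T$ for some forest $T$. If $F$ is a matrix, then so are $H$ and $T$.*

*Proof.* For Item 1, take two copies of the graph. Join $u$ in the first copy to $v$ in the second exactly when $uv$ is not an edge of the graph, including when $u=v$. The result is $t$-regular on $2t$ nodes, as is $K_{t,t}$.

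For Item 2, given $A$, take $\begin{pmatrix}A&\overline A\\ \overline A&A\end{pmatrix}$. Each of its lines has $t$ ones, as in the $t$-switch.

For Item 3 we use the usual unravelling. The nodes of $T$ are the non-backtracking walks $(v_0,\dots,v_j)$ in $F$ with $0\le j\le L$. Each walk has the label of its last node and is adjacent to its one-step extensions. For $j<L$, taking last nodes maps the neighbours of the walk bijectively onto $N_F(v_j)$. Induction on $i$ gives
$$\chi_T^i(v_0,\dots,v_j)=\chi_F^i(v_j)\qquad\text{whenever } i+j\le L.$$

To obtain $H$, do the following for every edge $uv$ of $F$. Delete the edges $\{(u),(u,v)\}$ and $\{(v),(v,u)\}$, and add the edges $\{(u),(v)\}$ and $\{(u,v),(v,u)\}$. The walks of length 0 now induce $F$.

A node that loses a neighbour gains one with the same last node, and both have length at most 1. The two therefore have the same colour $\chi_T^i$ for all $i<L$. Another induction gives $\chi_H^i=\chi_T^i$ for all $i\le L$. Finally, adjacent walks in $T$ or $H$ end in adjacent nodes of $F$, so a bipartition of $F$ is inherited. ∎

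For matrices, this has the following consequence.

**Lemma 5.** *Let $\mathcal P$ be a hereditary property of labelled graphs closed under $\equiv_L$, and let $f$ be a frame. Suppose that $\mathcal M=\{M: f(M)\in\mathcal P\}$ omits some matrix.*

1. *For some $t$, no member of $\mathcal M$ contains the $t$-switch.*
2. *If $L$ is finite, then for every $s$ there is $d$ such that each member of $\mathcal M$ with $n$ lines and no $s$-block of ones has at most $dn$ ones. The same holds for zeros.*

*Proof.* The class $\mathcal M$ is closed under submatrices and, by Lemma 3, under $\equiv_L$. It omits a square matrix, so Item 1 follows from Lemma 4(2).

If $L$ is finite, then $\mathcal M$ omits a forest $T$ by Lemma 4(3). Choose a matrix $T^*$ that is a tree and contains both $T$ and its transpose. Since $T^*$ is connected, an induced copy of it in a bipartite graph either respects or exchanges the two sides. In both cases the graph contains $T$ as a submatrix. Hence no member of $\mathcal M$ has an induced $T^*$, and Fact 2 bounds the number of ones. For zeros, apply the same argument to $\{\overline M:M\in\mathcal M\}$. ∎

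## 4 Matrices Without Large Switches

Chain matrices are exactly the matrices with no 1-switch. In this section, we show that excluding the $t$-switch, for any fixed $t$, still forces an approximate order.

**Definition 6.** An *$s$-cut* of a matrix consists of partitions $(R_1,R_0)$ of its rows and $(C_1,C_0)$ of its columns such that $R_1\times C_1$ has no $s$-block of zeros and $R_0\times C_0$ has no $s$-block of ones. Parts may be empty.

**Theorem 7.** *For every $t$ there are $s$ and $a>0$ such that every matrix with $r\ge2$ rows and no $t$-switch has an $s$-cut with $|R_1|,|R_0|\ge ar$.*

*Proof sketch.* An extremal choice of a few columns extends any suitable partition of the columns to a cut. If almost all columns are nearly constant, their majority values give such a partition. Otherwise, we choose a bounded set of columns that separates as many pairs of rows as possible. Either it classifies all but boundedly many rows, or some of the unclassified rows classify all but boundedly many columns. The full proof is in the appendix. ∎

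Applying the theorem recursively gives a bound on the number of edits.

**Corollary 8.** *Let $M$ have $n\ge2$ lines and no $t$-switch, let $s$ be as in Theorem 7, and let $\theta\ge1$. Suppose that every submatrix with $m$ lines and no $s$-block of ones has at most $dm^\theta$ ones, and that the same holds for zeros. Then $O_t(dn^\theta\log n)$ edits turn $M$ into a chain matrix.*

*Proof.* A matrix with at most one row is a chain matrix. Otherwise, take a cut from Theorem 7. Fill $R_1\times C_1$ with ones and $R_0\times C_0$ with zeros. Then recursively turn $R_1\times C_0$ and $R_0\times C_1$ into chain matrices. Every row of $R_0$ is now contained in $C_1$, and every row of $R_1$ contains $C_1$, so the result is a chain matrix.

The recursion has depth $O_t(\log n)$. The submatrices filled at one level are submatrices of the original $M$ with pairwise disjoint sets of lines. Filling them therefore costs at most $dn^\theta$ edits per level. ∎

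## 5 Hereditary Properties Over Directed Graphs

We first consider tournaments, the setting closest to linear orders. Here a dichotomy follows quickly from a known theorem. Items 1 and 2 of Lemma 3 hold over tournaments when WL records in- and out-neighbours separately.

Let $\Delta_k$ be the directed triangle with each node replaced by a linear order on $k$ nodes. Long (2017) proved that for every $k$ there is $\varepsilon>0$ such that every $n$-node tournament without $\Delta_k$ becomes a linear order after reversing $O(n^{2-\varepsilon})$ edges.

**Theorem 9.** *Let $\mathcal P$ be a hereditary class of tournaments that is expressible, over tournaments, by an ACR-GNN or in $\mathsf{inf}\text{-}C^2$. Either $\mathcal P$ contains all tournaments, or there is $\varepsilon>0$ such that its members are within $O(n^{2-\varepsilon})$ edge reversals of linear orders.*

*Proof.* Let $F\notin\mathcal P$ be a tournament on $\{1,\dots,k\}$. Given $\sigma_{ij}\in\mathbb Z_3$ for all $i<j$, define a tournament $T_\sigma$ on $\{1,\dots,k\}\times\mathbb Z_3$ with the following edges:

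- $(i,x)\to(i,x+1)$;
- $(j,x+\sigma_{ij})\to(i,x)$, for $i<j$;
- $(i,x)\to(j,y)$, for $i<j$ and $y\ne x+\sigma_{ij}$.

The numbers of in- and out-neighbours of $(i,x)$ in $\{j\}\times\mathbb Z_3$ depend only on $i$ and $j$. Hence all the $T_\sigma$ are $\equiv_\infty$-equivalent.

Taking every $\sigma_{ij}=-1$ gives $\Delta_k$. Now take $\sigma_{ij}=0$ if $j\to i$ in $F$, and $\sigma_{ij}=-1$ otherwise. Then the nodes $(i,0)$ induce $F$. Thus $\Delta_k\notin\mathcal P$, and Long's theorem applies. ∎

## 6 Hereditary Properties Over Undirected Graphs

In this section, we prove the trichotomy and then show that it is tight. The first step divides a graph into an almost complete part and an almost edgeless part.

**Proposition 10.** *Let $\mathcal P$ be a proper hereditary property closed under $\equiv_L$. There is $s$ such that every $G\in\mathcal P$ has a partition $(K,I)$ for which $G[I]$ and $\overline{G[K]}$ have no $K_{s,s}$ subgraph. If $L$ is finite, both graphs are $O(1)$-degenerate.*

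*Proof.* Suppose that $\mathcal P$ omits a graph with $t$ nodes. By Lemma 4(1), $K_{t,t}\notin\mathcal P$. The complements of the members of $\mathcal P$ also form a proper hereditary property closed under $\equiv_L$, so $2K_t\notin\mathcal P$.

Take $k$ and $(K,I)$ from Fact 1. By Ramsey's theorem, there is $s=s(k,t)$ such that any $s$ nodes of $I$ include an independent set of size $t$. A $K_{s,s}$ subgraph of $G[I]$ would therefore contain an induced $K_{t,t}$. The argument for $\overline{G[K]}$ is symmetric.

If $L$ is finite, Lemma 4(3) shows that $\mathcal P$ omits a forest, and hence a tree. It likewise omits the complement of a tree. Fact 2 now applies to both graphs. ∎

It remains to describe the edges between the two parts.

**Theorem 11.** *Every hereditary property $\mathcal P$ expressible by an ACR-GNN satisfies exactly one of the following.*

- *(a) $\mathcal P$ contains all graphs.*
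- *(b) $\mathcal P$ contains all split graphs, and each $n$-node graph in $\mathcal P$ is within $O(n)$ edits of a split graph.*
- *(c) Each $n$-node graph in $\mathcal P$ is within $O(n\log n)$ edits of a threshold graph.*

*Proof.* By Lemma 3, $\mathcal P$ is closed under $\equiv_L$ for some finite $L$. Assume that (a) fails. For $G\in\mathcal P$, take $(K,I)$ from Proposition 10. With $O(n)$ edits we can make $K$ a clique and $I$ an independent set. So (b) holds if $\mathcal P$ contains all split graphs.

Otherwise, Lemma 5 applies to $\mathcal M=\{M:\mathsf{sp}(M)\in\mathcal P\}$. Let $t$ be the number it provides, and let $M_G$ be the matrix of edges between $K$ and $I$. This matrix need not belong to $\mathcal M$, but we will check that it satisfies the assumptions of Corollary 8.

*The matrix $M_G$ has no large switch.* Suppose that it contains a $t'$-switch with row sets $A_1,A_2$ and column sets $B_1,B_2$. By the Kővári–Sós–Turán bound, $A_1\cup A_2$ contains $o(t'^2)$ non-edges and $B_1\cup B_2$ contains $o(t'^2)$ edges. Choose a uniformly random $t$-subset of each of the four sets. If $t'$ is large enough in terms of $\mathcal P$, the expected number of these non-edges and edges among the chosen nodes is below 1. Some choice thus induces $\mathsf{sp}$ of the $t$-switch, contrary to Lemma 5(1).

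*Submatrices without large blocks are sparse.* By degeneracy, $K$ can be partitioned into $O(1)$ cliques and $I$ into $O(1)$ independent sets. Each submatrix of $M_G$ is thereby divided into $O(1)$ members of $\mathcal M$. Fix any $s$. By Lemma 5(2), a submatrix with $m$ lines and no $s$-block of ones has $O(m)$ ones, and similarly for zeros.

By Corollary 8 with $\theta=1$, we can turn $M_G$ into a chain matrix with $O(n\log n)$ edits. Together with the edits inside $K$ and $I$, this produces a threshold graph, so (c) holds.

Finally, the cases exclude each other. The graph $K_{m,m}$ is $\Omega(m^2)$ edits from every split graph, since either one side has at least $m/2$ nodes in the clique, or both sides have at least $m/2$ nodes in the independent set. The split graph of the $m$-switch has $m^2$ alternating 4-cycles that use pairwise disjoint sets of node pairs. It is therefore at least $m^2$ edits from every threshold graph. ∎

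The bound in (b) is attained by the property of being split or having maximum degree at most 1. This property is hereditary and determined by the degree sequence, and a perfect matching contains $\lfloor n/4\rfloor$ disjoint induced copies of $2K_2$. For (c) we need a less obvious example.

**Definition 12.** The *double star* is the six-node tree with two adjacent nodes of degree 3. We let $\mathcal D$ be the class of split graphs with no induced double star.

The class $\mathcal D$ has finitely many forbidden induced subgraphs, so a universal FO sentence defines it. It contains all threshold graphs. In the only split partition of the double star, the clique consists of its two centres. Hence a split graph with partition $(K,I)$ belongs to $\mathcal D$ exactly when
$$\min\big(|N_I(x)\setminus N_I(y)|,\ |N_I(y)\setminus N_I(x)|\big)\le1\quad\text{for all }x,y\in K,\tag{1}$$
where $N_I(x)=N(x)\cap I$.

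**Proposition 13.** *If $G\in\mathcal D$ and $H\equiv_2G$, then $H\cong G$. Consequently, every property contained in $\mathcal D$ is expressible with three layers.*

*Proof.* Identify the node sets so that the colours $\chi^2$ agree, and let $(K,I)$ be a split partition of $G$. Writing $e(X)$ for the number of edges inside $X$, in both graphs we have
$$2e(K)-2e(I)=\sum_{v\in K}\deg v-\sum_{v\in I}\deg v=|K|(|K|-1).$$
As in Hammer and Simeone (1981), this forces $(K,I)$ to be a split partition of $H$ too. Let $K_j=\{x\in K:|N_I(x)|=j\}$, which is the same set in both graphs. Each $u\in I$ has the same number $c_j(u)$ of neighbours in $K_j$ in both graphs, because $\chi^2(u)$ records this number.

Fix a non-empty $K_j$. By (1), any two of the $j$-sets $N_I(x)$, $x\in K_j$, share at least $j-1$ elements in $G$. We claim that their intersection has size at least $j-1$, or their union has size at most $j+1$.

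This is clear if all the sets are equal, so let $Z\cup\{a\}$ and $Z\cup\{b\}$ be two distinct ones. Every other set has the form $Z\cup\{c\}$ with $c\ne a,b$, or the form $(Z\setminus\{z\})\cup\{a,b\}$. Sets of the two forms share only $j-2$ elements, so only one form occurs. This proves the claim.

The numbers $c_j(u)$ determine the intersection and the union, which are therefore the same in $H$. In the first case, each $N_I(x)$ is the intersection with at most one node added. In the second, it is the union with at most one node removed. In either case the numbers $c_j(u)$ determine how often each set occurs. Permuting each $K_j$ thus gives an isomorphism. The last assertion follows from Lemma 3. ∎

The class $\mathcal D$ omits a split graph, so it falls under case (c). We now show that it attains the bound.

**Theorem 14.** *The class $\mathcal D$ contains arbitrarily large graphs that are $\Omega(n\log n)$ edits from every threshold graph.*

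*Proof.* Let $N=2^h$ and $K=\{0,\dots,N-1\}$. The independent set has two kinds of nodes:

- For each $p\in K$, a node $a_p$ is adjacent to all $x\le p$.
- For each dyadic interval $J=[q,q+2m)\subseteq K$ with $m\ge2$, a node $b_J$ is adjacent to all $x<q$ and to the right half of $J$.

There are fewer than $3N$ nodes. For $x<y$, a node adjacent to $y$ but not to $x$ must be some $b_J$ with $x$ in the left half of $J$ and $y$ in the right half. There is at most one such $J$, so (1) holds.

For each $J$ of length $2m$ and each $x$ in its left half, put $y=x+m$ and $p=x+m/2$. The edges $a_px$, $b_Jy$ and the non-edges $xb_J$, $ya_p$ form an alternating 4-cycle. Each of these four pairs determines $J$ and $x$, so no two of the cycles share a pair. There are $(h-1)N/2$ cycles, and each needs an edit. ∎

The same class shows that three layers, the number used by Hauke and Wałęga for linear orders, behave very differently from two.

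**Theorem 15.** *Countably many hereditary properties are expressible with two layers, whereas $2^{\aleph_0}$ are expressible with three.*

*Proof.* With two layers, the output at $v$ depends only on $\chi^2(v)$ and the degree sequence. Graphs with the same degree sequence are connected by steps that exchange the edges and non-edges of an alternating 4-cycle (Fulkerson, Hoffman, and McAndrew 1965). Such a step preserves $\chi^2(v)$ for every $v$ outside the cycle. If there is no such $v$, it preserves the isomorphism type. Hence a property expressible with two layers is determined by the degree sequence.

Write $F\le G$ if $F$ is an induced subgraph of a graph with the same degree sequence as $G$. Chudnovsky and Seymour (2014b) proved Rao's conjecture that $\le$ is a well-quasi-order. The non-members of a hereditary, degree-determined property are upward closed under $\le$, so finitely many graphs generate them. This gives countability.

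For three layers and $m\ge4$, define a split graph $G_m$ with clique $\{x_1,\dots,x_m,x_1',x_m'\}$ and independent set $\{u_1,\dots,u_{m+1}\}$. Let
$$N_I(x_i)=\{u_1,\dots,u_{i-1},u_{i+1}\},$$
and let $x_1'$ and $x_m'$ be twins of $x_1$ and $x_m$. Condition (1) holds, so $G_m\in\mathcal D$.

In a split graph, the middle edges of induced four-node paths are exactly the pairs of clique nodes with incomparable sets $N_I$. In $G_m$, these pairs form a tree consisting of the path $x_1\cdots x_m$ and the edges $x_1'x_2$, $x_{m-1}x_m'$. This tree has exactly two nodes of degree 3, at distance $m-3$. An induced embedding of $G_m$ into $G_{m'}$ embeds the first tree into the second, which forces $m=m'$.

For $A\subseteq\{4,5,\dots\}$, consider the graphs in $\mathcal D$ that contain no induced $G_m$ with $m\in A$. These hereditary properties are pairwise distinct, and Proposition 13 applies to each of them. ∎

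In particular, the graphs $G_m$ refute Rao's conjecture when equality of degree sequences is replaced by $\equiv_L$, for any $L\ge2$.

Our arguments also apply in the presence of labels, where several independent orders can appear.

**Corollary 16.** *Let $\mathcal P$ be a hereditary property of labelled graphs expressible by an ACR-GNN. Either there is a frame $f$ with $f(M)\in\mathcal P$ for all $M$, or every graph in $\mathcal P$ can be partitioned into $O(1)$ cliques and independent sets so that the matrix between any two parts is within $O(n\log n)$ edits of a chain matrix.*

*Proof.* Suppose that there is no such frame. For each label, the members of $\mathcal P$ using only that label form a proper hereditary property. Proposition 10 partitions each label class into $O(1)$ cliques and independent sets. Any two parts induce $f(M)$ for one of finitely many frames $f$. Apply Lemma 5 and Corollary 8. ∎

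We end the section by counting graphs.

**Corollary 17.** *If a hereditary property is expressible by an ACR-GNN, then the number of its members on the node set $\{1,\dots,n\}$ is*
$$2^{\binom n2},\qquad 2^{n^2/4+O(n\log n)},\qquad\text{or at most}\quad 2^{O(n\log^2n)}.$$

*Proof.* There are $2^{n^2/4+O(n)}$ split graphs and at most $2^nn!$ threshold graphs on this set. Each edit in Theorem 11 can be specified with $O(\log n)$ bits. ∎

## 7 Impact on Counting Logics

The number of layers entered our proofs only through the exclusion of forests. Infinitary $C^2$ can define the class of forests, but the trichotomy survives with weaker bounds.

**Theorem 18.** *Theorem 11 holds for every hereditary property expressible in $\mathsf{inf}\text{-}C^2$, with both bounds replaced by $O(n^{2-\varepsilon})$ for some $\varepsilon>0$ depending on the property.*

*Proof.* Follow the proof of Theorem 11 with $L=\infty$. Proposition 10 and the Kővári–Sós–Turán bound control the edits inside $K$ and $I$. The proof that $M_G$ has no large switch is unchanged. By the same bound, Corollary 8 applies with $\theta=2-1/s$, where $s$ comes from Theorem 7. Decreasing $\varepsilon$ absorbs the logarithm. ∎

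Finitary $C^2$ cannot reach case (b) at all, and it misses every proper hereditary property that contains the threshold graphs. The proof adapts the argument of Hauke and Wałęga for linear orders.

**Theorem 19.** *No proper hereditary property containing all threshold graphs is expressible in $C^2$.*

*Proof.* The $c$-bounded WL algorithm refines the colour of a node by the multisets of colours of its neighbours and of its non-neighbours, with multiplicities capped at $c$. Nodes with equal colours after $\ell$ rounds satisfy the same $C^2$ formulas of quantifier depth at most $\ell$ and counting rank at most $c$ (Hauke and Wałęga 2025, Theorem 3).

Suppose that such a formula expresses a hereditary property $\mathcal P$ containing all threshold graphs. Let $F$ be any graph, with node set $X$. Build $G_F$ by adding groups $Y_\ell,\dots,Y_1$ in this order. Each group consists of $c$ nodes added as isolated nodes, followed by $c$ added as dominating nodes. Build $G_0$ in the same way from the edgeless graph on $X$. Then $G_0$ is a threshold graph.

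Let $Z_i=X\cup Y_{i+1}\cup\dots\cup Y_\ell$. We show by induction that after $i\le\ell$ rounds, the colourings of $G_F$ and $G_0$ coincide and are constant on $Z_i$. This is clear for $i=0$.

For the inductive step, all nodes of $Z_{i+1}$ have the same neighbours outside $Z_i$. Inside $Z_i$, each has at least $c$ neighbours and $c$ non-neighbours, supplied by $Y_{i+1}$. These nodes therefore receive one common colour in both graphs. Every other node has the same neighbours in the two graphs, so its new colours agree as well.

Hence $G_F\in\mathcal P$, and so $F\in\mathcal P$. ∎

**Corollary 20.** *Threshold graphs, $\mathcal D$, and split graphs are universal FO properties of unlabelled undirected graphs that are expressible by ACR-GNNs but not in $C^2$.*

## 8 Conclusions

We have shown that the linear orders of Hauke and Wałęga are representative of the hereditary properties that ACR-GNNs can express. Over undirected graphs, such a property holds everywhere, or is within $O(n)$ edits of being split, or is within $O(n\log n)$ edits of being threshold. Both bounds are attained by universal FO properties.

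The trichotomy is a necessary condition, and Theorem 15 shows that the expressible properties cannot all be given finite descriptions. We do not know whether the bounds $O(n^{2-\varepsilon})$ for tournaments and for $\mathsf{inf}\text{-}C^2$ can be made near-linear. We also leave general directed graphs open.

## References

- Arvind, V.; Fuhlbrück, F.; Köbler, J.; and Verbitsky, O. 2020. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. *J. Comput. Syst. Sci.* 113.
- Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Cai, J.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- Chudnovsky, M.; and Seymour, P. 2014a. Extending the Gyárfás–Sumner conjecture. *J. Combin. Theory Ser. B* 105.
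- Chudnovsky, M.; and Seymour, P. 2014b. Rao's degree sequence conjecture. *J. Combin. Theory Ser. B* 105.
- Chvátal, V.; and Hammer, P. L. 1977. Aggregation of inequalities in integer programming. *Ann. Discrete Math.* 1.
- Földes, S.; and Hammer, P. L. 1977. Split graphs. *Congressus Numerantium* 19.
- Fulkerson, D. R.; Hoffman, A. J.; and McAndrew, M. H. 1965. Some properties of graphs with multiple edges. *Canad. J. Math.* 17.
- Funk, M.; and Kojelis, D. 2026. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870.
- Hammer, P. L.; and Simeone, B. 1981. The splittance of a graph. *Combinatorica* 1.
- Hauke, S. P.; and Wałęga, P. A. 2025. Aggregate-combine-readout GNNs are more expressive than logic $C^2$. arXiv preprint.
- Hella, L. 1996. Logical hierarchies in PTIME. *Inf. Comput.* 129.
- Kierstead, H. A.; and Penrice, S. G. 1994. Radius two trees specify χ-bounded classes. *J. Graph Theory* 18.
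- Kővári, T.; Sós, V. T.; and Turán, P. 1954. On a problem of K. Zarankiewicz. *Colloq. Math.* 3.
- Long, E. 2017. Large unavoidable subtournaments. *Combin. Probab. Comput.* 26.
- Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*.
- Wałęga, P. A.; and Cuenca Grau, B. 2026. Preservation theorems for unravelling-invariant classes: a uniform approach for modal logics and graph neural networks. arXiv:2602.01856.
- Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? *ICLR*.

## Technical Appendix

### A Proofs for Section 4

Fix a matrix with row set $R$, column set $C$, and no $t$-switch, and let $r=|R|$. Its transpose and its complement have no $t$-switch either. In this appendix, $O(1)$ denotes a bound depending only on $t$.

For sets of columns, write $D\succ D'$ if there are no $t$-subsets $E\subseteq D$ and $E'\subseteq D'$ such that some $t$ rows are all 0 on $E$ and all 1 on $E'$. This relation passes to subsets of $D$ and $D'$.

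**Lemma 21.**

1. *If $D\succ D'$ and $|D|,|D'|\le k$, then at most $t4^k$ rows have at least $t$ zeros in $D$ and at least $t$ ones in $D'$.*
2. *Let $Q$ be a set of at least $2te+t$ rows. If each column of $D$ has at most $e$ zeros in $Q$, and each column of $D'$ has at most $e$ ones in $Q$, then $D\succ D'$.*

*Proof.* For Item 1, there are at most $4^k$ pairs $(E,E')$, and each accounts for fewer than $t$ rows.

For Item 2, fix $E$ and $E'$. At least $|Q|-2te\ge t$ rows of $Q$ are 1 on $E$ and 0 on $E'$. Any $t$ rows with the opposite pattern would complete a $t$-switch. ∎

The next lemma shows that a few columns control all large blocks of ones.

**Lemma 22.** *Let $s_0=t4^{3t}+1$. Every $X\subseteq C$ has a subset $\Gamma$ with $|\Gamma|\le3t$ such that there is no $s_0$-block of ones whose columns lie in $X$ and whose rows each have fewer than $t$ ones in $\Gamma$.*

*Proof.* If $|X|<3t$, take $\Gamma=\emptyset$. Otherwise, choose a $3t$-subset $\Gamma\subseteq X$ that maximises the number $h(\Gamma)$ of rows with at least $2t$ ones in $\Gamma$.

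Suppose that a block as in the statement exists, and let $\Gamma'$ consist of $3t$ of its columns. By the pigeonhole principle, some $t$ rows of the block agree on $\Gamma$. Let $Z\subseteq\Gamma$ be the set of columns on which they are 0. Then $|\Gamma\setminus Z|<t$, and Lemma 21(2) with $e=0$ gives $\Gamma'\succ Z$.

Each row counted by $h(\Gamma)$ has at least $t$ ones in $Z$. By Lemma 21(1), all but at most $t4^{3t}$ of these rows have fewer than $t$ zeros in $\Gamma'$, and so are counted by $h(\Gamma')$. The $s_0$ rows of the block are counted by $h(\Gamma')$ but not by $h(\Gamma)$. Hence $h(\Gamma')>h(\Gamma)$, a contradiction. ∎

Call $(X_1,X_0)$ a *half-cut* if $X_1$ and $X_0$ are disjoint sets of columns, together cover all but $O(1)$ columns, and satisfy $X_1\succ X_0$. Given a half-cut, take $\Gamma_0\subseteq X_0$ from Lemma 22. Take $\Gamma_1\subseteq X_1$ from the same lemma applied to the complement matrix. Define
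$$U=\{\text{rows with at least $t$ ones in }\Gamma_0\},\qquad W=\{\text{rows with at least $t$ zeros in }\Gamma_1\}.$$

**Lemma 23.** *Every half-cut extends to an $O(1)$-cut with $C_1=X_1$. If $r\ge2$ and $|U|,|W|\le(1-a)r$ for some $a\le1/3$, the cut can be chosen with $|R_1|,|R_0|\ge ar$.*

*Proof.* By Lemma 21(1), $|U\cap W|=O(1)$. Take any partition of the rows with $U\setminus W\subseteq R_1$ and $W\setminus U\subseteq R_0$, and let $C_0=C\setminus X_1$.

All but $O(1)$ rows of $R_0$ lie outside $U$, and all but $O(1)$ columns of $C_0$ lie in $X_0$. By the choice of $\Gamma_0$, every $s$-block of ones in $R_0\times C_0$ has $s=O(1)$. The same argument applies to zeros in $R_1\times C_1$.

The size of $R_1$ can be any integer from $|U\setminus W|$ to $r-|W\setminus U|$. Under the additional assumption, the first number is at most $(1-a)r$ and the second is at least $ar$. The admissible size nearest to $\lfloor r/2\rfloor$ then lies in $[ar,(1-a)r]$. ∎

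*Proof of Theorem 7.* Set
$$k=4t^2+t,\quad N=12tk,\quad \beta=\frac1{6t},\quad \alpha=\binom Nk^{-1},\quad q=t4^k,\quad m=\frac{8q}{\alpha}.$$
We prove the theorem with $a=\alpha/2$. We may assume that $r$ is large in terms of $t$: for bounded $r$, split the rows evenly and take $s$ larger than that bound.

Call a column *mixed* if it has at least $\beta r$ ones and at least $\beta r$ zeros.

**Case 1: fewer than $N$ columns are mixed.** Let $X_1$ consist of the columns with fewer than $\beta r$ zeros, and $X_0$ of those with fewer than $\beta r$ ones. Lemma 21(2), with $Q=R$ and $e=\beta r$, shows that this is a half-cut. Counting the ones in $\Gamma_0$ gives $t|U|\le3t\beta r$, so $|U|\le r/2$. Similarly $|W|\le r/2$, and Lemma 23 applies.

**Case 2: at least $N$ columns are mixed.** For a $k$-set $D$ of columns, let $\mathrm{hi}(D)$ be the set of rows with fewer than $t$ zeros in $D$, and $\mathrm{lo}(D)$ the set of rows with fewer than $t$ ones in $D$. Choose $D$ to maximise $|\mathrm{hi}(D)|\cdot|\mathrm{lo}(D)|$.

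We first bound this product from below. Fix $N$ mixed columns. For an ordered pair of rows $(u,v)$, let $x_{uv}$ be the number of these columns in which $u$ has a one and $v$ has a zero. Then
$$\sum_{u,v}x_{uv}\ge N\beta(1-\beta)r^2\ge kr^2.$$
Since $\binom xk\ge x-k+1$ for all integers $x\ge0$, we get $\sum_{u,v}\binom{x_{uv}}k\ge r^2$. Hence, for some $k$ of these columns, there are at least $\alpha r^2$ pairs $(u,v)$ such that $u$ is 1 and $v$ is 0 on all of them. The maximal product is thus at least $\alpha r^2$, and so
$$|\mathrm{hi}(D)|,\ |\mathrm{lo}(D)|\ge\alpha r.\tag{2}$$

Call a row *undecided* if it has at least $2t$ ones and at least $2t$ zeros in $D$.

**Case 2a: fewer than $m2^k$ rows are undecided.** Let $Y_1$ consist of the rows with fewer than $2t$ zeros in $D$, and $Y_0$ of those with fewer than $2t$ ones in $D$. By Lemma 21(2), with $Q=D$ and $e=2t$, the pair $(Y_1,Y_0)$ is a half-cut of the transposed matrix. Lemma 23, applied to the transpose, gives an $O(1)$-cut of the original matrix with $R_1=Y_1$. It is balanced by (2), since $\mathrm{hi}(D)\subseteq R_1$ and $\mathrm{lo}(D)\subseteq R_0$.

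**Case 2b: at least $m2^k$ rows are undecided.** Some set $S$ of $m$ undecided rows agrees on $D$. Let $D^1$ and $D^0$ be the sets of columns of $D$ on which these rows are 1 and 0, respectively. Both have size at least $2t$. Therefore
$$\begin{aligned}&\text{each row of }\mathrm{hi}(D)\text{ has at least $t$ ones in }D^0,\\ &\text{each row of }\mathrm{lo}(D)\text{ has at least $t$ zeros in }D^1.\end{aligned}\tag{3}$$

We claim that fewer than $k2^m$ columns have at least $t$ ones and at least $t$ zeros in $S$. Otherwise, some $k$-set $D'$ of these columns agrees on $S$. Then $S$ splits into a set $S^1$ of rows that are 1 on $D'$ and a set $S^0$ of rows that are 0 on $D'$, both of size at least $t$. Lemma 21(2) with $e=0$ gives $D'\succ D^0$, using $S^1$, and $D^1\succ D'$, using $S^0$.

By (3) and Lemma 21(1), $\mathrm{hi}(D')$ contains all but at most $q$ rows of $\mathrm{hi}(D)$, and $\mathrm{lo}(D')$ contains all but at most $q$ rows of $\mathrm{lo}(D)$. Moreover, $S^1\subseteq\mathrm{hi}(D')$ and $S^0\subseteq\mathrm{lo}(D')$, whereas $S$ is disjoint from $\mathrm{hi}(D)\cup\mathrm{lo}(D)$.

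By symmetry, assume that $|S^1|\ge m/2$. Write $x=|\mathrm{hi}(D)|$ and $y=|\mathrm{lo}(D)|$. For large $r$, (2) gives $y-q\ge\alpha r/2$, and so
$$|\mathrm{hi}(D')|\cdot|\mathrm{lo}(D')|\ \ge\ \Big(x+\frac m2-q\Big)(y-q)\ \ge\ xy-qr+\frac{3q}{\alpha}\cdot\frac{\alpha r}{2}\ >\ xy.$$
This contradicts the choice of $D$ and proves the claim.

Let $X_1$ consist of the columns with fewer than $t$ zeros in $S$, and $X_0$ of those with fewer than $t$ ones in $S$. By the claim and Lemma 21(2), with $Q=S$ and $e=t$, this is a half-cut.

Since $D^1\subseteq X_1$ and $D^0\subseteq X_0$, we have $D^1\succ\Gamma_0$ and $\Gamma_1\succ D^0$. By (3) and Lemma 21(1), at most $q$ rows of $\mathrm{lo}(D)$ lie in $U$, and at most $q$ rows of $\mathrm{hi}(D)$ lie in $W$. For large $r$, it follows that
$$|U|,|W|\le r-\alpha r+q\le(1-a)r.$$
Lemma 23 gives the required cut. ∎
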